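# Penalty Methods with Zero Duality Gap at Every Strictly Feasible Tolerance

Claude

*Autonomous unpublished manuscript*

We determine the lower semi-continuous objectives on a normed space for which penalization by a power $q\ge 1$ of the distance to a convex set leaves no duality gap, for every convex set and every strictly feasible tolerance on the constraint. Seen from a fixed open set, their sublevel sets are locally parallel; seen from its complement, they look like those of a convex function. As an application, for $q=1$, all Fréchet differentiable objectives of this kind on a Banach space are convex if and only if the dual norm is strictly convex.

*Keywords:* Penalty method, duality gap, min-sup property, distance function, parallel sets, strictly convex dual

*2020 Mathematics Subject Classification:* 49N15, 90C26, 90C46, 46B20

## 1. Introduction and notation.

Let $(X,d)$ be a metric space, $A\subset X$ a nonempty set, and $\phi:X\to\mathbb R\cup\{+\infty\}$ a proper lower semi-continuous function. When the constraint $x\in A$ is enforced only up to a tolerance $r\ge0$, one faces the problem

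$$(P_r)\qquad \text{minimize }\phi(x)\text{ subject to } d(x,A)\le r .$$

Fix an exponent $q\ge 1$. The penalty method replaces the constraint by the cost $p\,d(x,A)^q$, and the best lower bound it yields is the value of

$$(D_r)\qquad \text{maximize }\inf_{x\in X}\Big(\phi(x)+p\,\big(d(x,A)^q-r^q\big)\Big)\text{ over } p\ge0 .$$

These are the primal and dual problems attached, at the parameter $u=r^q$, to the perturbation function

$$F(x,u):=\begin{cases}\phi(x)& d(x,A)^q\le u\\ +\infty& d(x,A)^q>u.\end{cases}$$

Ernst and Volle [4] studied this function for $q=1$ and $r=0$, and found that convexity plays no role there. We ask how much non-convexity survives at positive tolerances: *which objectives $\phi$ have no duality gap at any strictly feasible tolerance, for every convex set $A$, or for every set $A$?*

### 1.1. Known results.

For the weak topology of a normed space, Theorem 3.1 and Remark 3.3 of [4] give the following statement.

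**Proposition 1.1.** *Let $q=1$, let $A$ be a weakly compact subset of a normed space, and let $\phi$ be weakly lower semi-continuous and finite at some point of $A$. Then $\sup(D_0)=\min(P_0)$ if and only if $\phi$ has a Lipschitz minorant.*

Attainment in $(D_0)$ is governed by the calmness of the value function, see Burke [2]. A recent description of the exact penalty parameters is given in [6]. These results also concern the tolerance $r=0$.

All tolerances at once are covered by an abstract criterion, [4, Corollary 2.10]. It involves the set $\mathcal A_F:=\{(u,t):F(x,u)\le t\text{ for some }x\in X\}$.

**Proposition 1.2.** *Assume that $\sup(D_0)>-\infty$. The min-sup property $\sup(D_r)=\min(P_r)$ holds for every $r\geq 0$ if and only if $\mathcal A_F$ is closed and convex.*

This criterion does not say which data make $\mathcal A_F$ convex. Two sufficient conditions are classical. The first is convex duality [8], and the second is Yakubovich's S-lemma [7].

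**Proposition 1.3.** *One has $\sup(D_r)=\inf(P_r)$ for every $r>d(A,\operatorname{dom}\phi)$ in each of the following cases:*

- *i) $X$ is a normed space, and $\phi$ and $A$ are convex;*
- *ii) $X$ is a Euclidean space, $q=2$, $A$ is a point, and $\phi$ is a quadratic polynomial.*

The literature on hidden convexity extends ii) to many structured problems, see for instance [5] and the survey [10]. To our knowledge, the question above has not been considered, even for smooth functions on the plane.

### 1.2. Main results and plan of the article.

We name the property under study.

**Definition 1.4.** The function $\phi$ is *gap-free on $A$* if $\sup(D_r)=\inf(P_r)$ for every strictly feasible tolerance, that is, for every $r>d(A,\operatorname{dom}\phi)$.

The main result, Theorem 2.3, describes the functions which are gap-free on all convex subsets of a normed space. It requires neither compactness nor smoothness. There are two mechanisms which close the gap: convexity, and parallel motion of the sublevel sets. They may act in different regions, and these regions do not depend on the level. Theorem 2.8 treats arbitrary sets $A$ in a length space, where only the second mechanism remains.

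Section 3 applies Theorem 2.3 to regular objectives. Let $q=1$ and let $X$ be a Banach space with a strictly convex dual, such as a Hilbert space. We show that every non-convex Fréchet differentiable function has a duality gap on some segment, at some positive tolerance. This fails in every other Banach space (Theorem 3.1 and Corollary 3.3). It also fails in the Euclidean plane if segments are replaced by points (Remark 3.4). The link with the dual norm comes from Vlasov's theorem [9] on the convexity of generalized suns.

### 1.3. Notation and preliminaries.

Throughout, $\phi$ is proper and lower semi-continuous, and vector spaces are real. We write $B(x,c)$ for the closed ball and $\alpha^+:=\max(\alpha,0)$. A segment may be reduced to a point. Set

$$T:=\,]\inf\phi,+\infty[,\qquad S_t:=\{\phi\le t\},\qquad d_t(x):=d(x,S_t),\qquad \delta_A(t):=\inf_A d_t .$$

For $t\in T$, the set $S_t$ is closed and nonempty. The quantity $d_t(x)$ is $1$-Lipschitz in $x$ and non-increasing in $t$. It is jointly continuous on $X\times T$ as soon as all the functions $t\mapsto d_t(x)^q$ are convex. In a normed space we also put

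$$\bar d_t(x):=d(x,\overline{\operatorname{co}}\,S_t)\le d_t(x).$$

In a length space, and in particular in a normed space, every nonempty set $S$ and every $c\geq 0$ satisfy

$$d\big(B(x,c),S\big)=\big(d(x,S)-c\big)^+=d\big(x,\{d(\cdot,S)\le c\}\big).\tag{1}$$

A functional $x^*\in X^*$ is a Fréchet subgradient of $\phi$ at $x$ if $\phi(x+h)\ge\phi(x)+\langle x^*,h\rangle-o(\|h\|)$.

A function on an open interval is *locally supported* at a point if it majorizes, near that point, an affine function taking the same value there. A continuous function which is locally supported everywhere is convex. Indeed, if it rose above one of its chords, it would not be locally supported at the leftmost point where the excess is maximal.

## 2. A characterization of the gap-free objectives.

We first express Definition 1.4 through the sublevel sets. Let $m(u):=\inf_xF(x,u)$ and $u_0:=d(A,\operatorname{dom}\phi)^q$.

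**Lemma 2.1.** *The following statements are equivalent:*

- *i) $\phi$ is gap-free on $A$;*
- *ii) $m$ is convex on $]u_0,+\infty[$;*
- *iii) $\delta_A^q$ is convex on $T$.*

*They hold as soon as any two points of $A$ lie in a subset of $A$ on which $\phi$ is gap-free.*

**Proof of Lemma 2.1.** The dual value is a convex function of $u=r^q$, so i) implies ii). Under ii), the function $m$ is either identically $-\infty$ on $]u_0,+\infty[$, and i) follows from weak duality, or finite there. In the second case, let $-p\le0$ be a subgradient of $m$ at $r^q>u_0$. For $x\in\operatorname{dom}\phi$ and $u>d(x,A)^q$ one has

$$\phi(x)\ge m(u)\ge m(r^q)-p\,(u-r^q).$$

Letting $u$ decrease to $d(x,A)^q$ gives i).

The open set

$$O:=\{(u,t): d(x,A)^q<u\text{ and }\phi(x)<t\text{ for some }x\in X\}$$

is the interior of the epigraph of $m$. After an exchange of coordinates, it is also the interior of the epigraph of $\delta_A^q$. A monotone function on an open interval is convex exactly when the interior of its epigraph is convex. Hence ii) and iii) both mean that $O$ is convex.

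Finally, let $a,b\in A'\subset A$, with $\phi$ gap-free on $A'$. For $s,t\in T$ and $\lambda\in[0,1]$,

$$\delta_A\big(\lambda s+(1-\lambda)t\big)^q\le\delta_{A'}\big(\lambda s+(1-\lambda)t\big)^q\le\lambda\, d_s(a)^q+(1-\lambda)\,d_t(b)^q .$$

Taking the infimum over $a$ and $b$ proves the last assertion. $\square$

**Remark 2.2.** Let $X$ be a reflexive Banach space, $A$ weakly compact and $\phi$ weakly lower semi-continuous. Then $m>-\infty$ and $\mathcal A_F$ is closed, so that $\mathcal A_F=\overline O$. By Proposition 1.2, $\phi$ is gap-free on $A$ if and only if the min-sup property holds for every $r\ge0$. In this setting the results below therefore include attainment.

**Theorem 2.3.** *Let $X$ be a normed space, $q\ge1$, and $\phi$ a proper lower semi-continuous function. The following statements are equivalent:*

- *i) $\phi$ is gap-free on every nonempty convex set;*
- *ii) $\phi$ is gap-free on every segment;*
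- *iii) there is an open set $W\subset X$ such that:*
  - *(a) the set $\{(x,t)\in X\times T: x\in\overline{\operatorname{co}}\,S_t\}$ is convex;*
  - *(b) $d_t=\bar d_t$ on $X\setminus W$ for every $t\in T$;*
  - *(c) $d_s-d_t$ is locally constant on $W\setminus S_t$ for all $s<t$ in $T$, and $t\mapsto d_t(x)^q$ is convex on $T$ for every $x\in W$.*

The choice $W=\emptyset$ gives the convex functions. The substance of the theorem is the necessity of (c), which we obtain from three lemmas.

Call a non-degenerate segment $[a,b]$ an *arch* of a continuous function $g$ if $g$ lies strictly above its chord on $]a,b[$.

**Lemma 2.4.** *Let $J$ be an open interval and $f:[0,1]\times J\to\mathbb R$ a continuous function such that each $f_t:=f(\cdot,t)$ is Lipschitz. Assume that*

$$t\mapsto\min_{\sigma\in I}\big(f_t(\sigma)-k\sigma\big)\quad\text{is convex on }J\tag{2}$$

*for every segment $I\subset[0,1]$ and every $k\in\mathbb R$. If $[0,1]$ is an arch of $f_s$ for some $s\in J$, then $f_t-f_s$ is constant on $[0,1]$ for every $t\in J$.*

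**Proof of Lemma 2.4.** *Step 1. If $[a,b]$ is an arch of $f_{t_0}$, then for all $t$ near $t_0$ it is an arch of $f_t$, and $f_t(b)-f_t(a)$ does not depend on $t$.*

For a non-degenerate segment $I\subset[0,1]$, the convex envelope of the restriction of $f_t$ to $I$ is

$$G_I(\sigma,t):=\sup_{k\in\mathbb R}\Big(k\sigma+\min_{\sigma'\in I}\big(f_t(\sigma')-k\sigma'\big)\Big),\qquad\sigma\in I .$$

By (2), $G_I$ is jointly convex, hence continuous on $\operatorname{int}I\times J$. It agrees with $f$ at the ends of $I$. So the set $\{G_I<f\}$ is open, and on it $G_I$ is locally affine in $\sigma$.

A smooth convex function $G$ with $\partial^2_{\sigma}G=0$ satisfies $\partial_t\partial_\sigma G=0$, because its Hessian is positive semi-definite. Applying this to mollifications of $G_I$, we find that

$$\partial_\sigma G_I\ \text{ is locally constant on }\{G_I<f\}.\tag{3}$$

Fix $c\in\,]a,b[$, and choose $\varepsilon>0$ with $a+\varepsilon<c<b-\varepsilon$. Take $\varepsilon$ so small that $f_t(c)$ lies strictly above the chord of $f_t$ over $[a',b']$ whenever

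$$a\le a'\le a+\varepsilon,\qquad b-\varepsilon\le b'\le b,\qquad |t-t_0|<\varepsilon .$$

By (3), the slope $\kappa(a',b'):=\partial_\sigma G_{[a',b']}(c,t)$ is the same for all these $t$.

We compute it at $t=t_0$. Let $\ell$ be the chord of $f_{t_0}$ over $[a,b]$, whose slope is $\kappa(a,b)$. If $a'>a$, the convex function $G_{[a',b]}(\cdot,t_0)-\ell$ is positive on $[a',b[$ and vanishes at $b$, so its slope at $c$ is negative. Arguing symmetrically at the other end, we obtain

$$\kappa(a',b)<\kappa(a,b)<\kappa(a,b')\qquad\text{for }a'>a,\ b'<b.\tag{4}$$

Now let $|t-t_0|<\varepsilon$, and let $]a_1,b_1[$ be the component of $\{G_{[a,b]}(\cdot,t)<f_t\}$ which contains $c$. On $[a_1,b_1]$, the function $G_{[a,b]}(\cdot,t)$ is the chord of $f_t$. The same is then true of $G_I(\cdot,t)$ whenever $[a_1,b_1]\subset I\subset[a,b]$. By (4), this forces $a_1=a$ and $b_1=b$. Thus $[a,b]$ is an arch of $f_t$, and its chord has slope $\kappa(a,b)$.

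*Step 2. Let $[0,1]$ be an arch of $f_{t_0}$. Write $\sigma\sim\sigma'$ if $t\mapsto f_t(\sigma)-f_t(\sigma')$ is constant near $t_0$. Then all the points of $]0,1[$ at which $f_{t_0}$ is differentiable are equivalent.*

Let $g$ be $f_{t_0}$ minus its chord over $[0,1]$. By Step 1, the two ends of any arch of $g$ are equivalent. The region

$$R:=\{(\sigma,y):0<y<g(\sigma)\}$$

is open and connected. Call an affine function *admissible* if it is positive on $[0,1]$.

Let $P=(\sigma,y)\in R$ lie on the graph of an admissible function $\ell$. Since $g<\ell$ at $0$ and at $1$, the component $]a,b[$ of $\{g>\ell\}$ which contains $\sigma$ defines an arch $[a,b]$.

Let $\ell'$ be another admissible function through $P$, with larger slope, and let $[a',b']$ be its arch. The concave function $\min(\ell,\ell')$ is smaller than $g$ on $]a',b[$ and equals $g$ at $a'$ and $b$. So $[a',b]$ is an arch too, and $a\sim b\sim a'\sim b'$. Consequently $P$ determines an equivalence class, independently of $\ell$.

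This class is constant along every segment in $R$ which lies on an admissible line. Every point near $P$ is reached from $P$ by two such segments, one of small non-zero slope and one horizontal. Hence the class is locally constant, and therefore constant, on $R$.

Finally, let $g$ be differentiable at $\sigma\in\,]0,1[$. Choose an admissible $\ell$ with $\ell(\sigma)=g(\sigma)$ whose slope differs from $g'(\sigma)$. Then $\sigma$ is an end of a component of $\{g>\ell\}$, so it belongs to the common class.

*Step 3.* The set $J_1$ of those $t$ for which $f_t-f_s$ is constant contains $s$ and is closed in $J$. Let $t_1\in J_1$. By Step 1, $[0,1]$ is an arch of $f_t$ for all $t$ in an open interval $J_2\ni t_1$. By Step 2, for each $t\in J_2$,

$$\partial_t\big(f_t(\sigma)-f_t(\sigma')\big)=0\quad\text{for almost every }(\sigma,\sigma').$$

By Fubini's theorem, for almost every $(\sigma,\sigma')$ this holds for almost every $t\in J_2$. The functions $t\mapsto f_t(\sigma)$ are convex by (2), hence locally Lipschitz. So $f_t(\sigma)-f_t(\sigma')$ is constant on $J_2$ for almost every pair, and for every pair by continuity. Thus $J_2\subset J_1$, and $J_1=J$. $\square$

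**Lemma 2.5.** *Let $\phi$ be gap-free on every nonempty convex subset of a normed space, and let $s,t\in T$. Let $[x,y]$ be an arch of $d_s$ such that*

$$\min_{[x,y]}d_s>0\qquad\text{and}\qquad d_s(x)-\min_{[x,y]}d_s<d_t(x).\tag{5}$$

*Then $d_t-d_s$ is constant on $[x,y]$.*

**Proof of Lemma 2.5.** Put $x_\sigma:=x+\sigma(y-x)$ and $f_\tau(\sigma):=d_\tau(x_\sigma)$ for $\sigma\in[0,1]$. By Lemma 2.1 applied to points, the functions $\tau\mapsto f_\tau(\sigma)^q$ are convex, and $f$ is continuous. The set

$$J:=\{\tau\in T:\min f_\tau>0\}$$

is an open initial interval of $T$ which contains $s$.

Let $J_0$ be an open interval with compact closure in $J$. There is $\varepsilon>0$ with $f\ge4\varepsilon$ on $[0,1]\times J_0$. The convex functions $\tau\mapsto f_\tau(\sigma)^q$ are uniformly bounded near $\overline{J_0}$. Hence $f$ is $L$-Lipschitz in $\tau$ on $[0,1]\times J_0$, for some $L$. We claim that $f_\tau(\sigma)+C\tau^2$ satisfies (2) on $J_0$, where $C:=qL^2/\varepsilon$.

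Fix a segment $I\subset[0,1]$, $k\in\mathbb R$ and $\tau_1\in J_0$, and set

$$g(\tau):=\min_{\sigma\in I}\big(f_\tau(\sigma)-k\sigma\big),\qquad c(\sigma):=k\sigma+g(\tau_1),\qquad I':=\{\sigma\in I:c(\sigma)\ge\varepsilon\}.$$

For $\tau$ near $\tau_1$, the number $\min_I(f_\tau-c)=g(\tau)-g(\tau_1)$ lies in $]-\varepsilon,\varepsilon[$, whereas $f_\tau-c>3\varepsilon$ on $I\setminus I'$. So this minimum is attained on $I'$. The set

$$A:=\bigcup_{\sigma\in I'}B\big(x_\sigma,\,c(\sigma)-\varepsilon\big)$$

is convex, since centers and radii are affine in $\sigma$. By (1),

$$\delta_A(\tau)=g(\tau)-g(\tau_1)+\varepsilon\qquad\text{for }\tau\text{ near }\tau_1 .$$

The function $\delta_A^q$ is convex and $g$ is $L$-Lipschitz. So $\delta_A^q$ has at $\tau_1$ a subgradient $q\varepsilon^{q-1}\lambda$ with $|\lambda|\le L$. Since $(1+z)^{1/q}\ge1+(z-z^2)/q$ for small $|z|$, we get

$$\delta_A(\tau)\ge\varepsilon\Big(1+\frac{q\lambda(\tau-\tau_1)}{\varepsilon}\Big)^{1/q}\ge\varepsilon+\lambda(\tau-\tau_1)-C(\tau-\tau_1)^2$$

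for $\tau$ near $\tau_1$. Thus $g(\tau)+C\tau^2$ is locally supported at every point of $J_0$, which proves the claim.

By Lemma 2.4, the set of those $\tau\in J$ for which $f_\tau-f_s$ is constant is open. It is also closed in $J$, so it equals $J$.

It remains to show that $t\in J$. Otherwise $\tau^*:=\sup J$ satisfies $\tau^*\le t$ and $\min f_{\tau^*}=0$. By continuity, $f_{\tau^*}-f_s$ is constant, and (5) gives

$$d_{\tau^*}(x)=d_s(x)-\min_{[x,y]}d_s<d_t(x).$$

This contradicts $\tau^*\le t$. $\square$

**Lemma 2.6.** *Let $\phi$ be gap-free on every nonempty convex subset of a normed space, and let $s,t\in T$, in either order. If $d_s(x_0)>\bar d_s(x_0)$ and $d_t(x_0)>0$, then $d_t-d_s$ is constant near $x_0$.*

**Proof of Lemma 2.6.** Choose $z_1,\dots,z_n\in S_s$, a convex combination $z$ of these points, and an open ball $N$ centered at $x_0$, such that

$$\|x-z\|<d_s(x)\quad\text{and}\quad d_t(x)>0\qquad\forall x\in N .$$

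Let $E$ be a finite-dimensional subspace containing $x_0,z_1,\dots,z_n$. Let $x\in N\cap E$ be a point at which the restrictions of $d_s$ and $d_t$ to $E$ are differentiable, and let $\nu\in E^*$ be the derivative of the first one.

For some index $i$, the vector $e_0:=z_i-z$ satisfies $\nu(e_0)\ge0$. Moreover,

$$d_s(x+e_0)\le\|x+e_0-z_i\|=\|x-z\|<d_s(x).$$

Hence, for a small $\eta\in\,]0,d_t(x)[$, the open set

$$V:=\{e\in E:\ \nu(e)>-\eta,\ \ d_s(x+e)<d_s(x)-\eta\}$$

is nonempty.

For $e\in V$, the function $\sigma\mapsto d_s(x+\sigma e)-d_s(x)+\eta\sigma$ vanishes at $0$, is positive for small $\sigma>0$, and is negative at $1$. If $\sigma_0$ is its first positive zero, then $[x,x+\sigma_0e]$ is an arch of $d_s$, on which $d_s\ge d_s(x)-\eta>0$. So (5) holds, and $d_t-d_s$ is constant on this arch.

The derivative at $x$ of the restriction of $d_t-d_s$ to $E$ therefore vanishes on $V$, hence on $E$. By Rademacher's theorem this happens at almost every $x\in N\cap E$. Being Lipschitz, $d_t-d_s$ is constant on $N\cap E$. Since $E$ may be chosen to contain any given point of $N$, it is constant on $N$. $\square$

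**Proof of Theorem 2.3.** *ii) $\Rightarrow$ i).* This is the last assertion of Lemma 2.1.

*i) $\Rightarrow$ iii).* Let $x^*\in X^*$ have norm one, and put $h(t):=\sup_{S_t}x^*$. For the half-space $A=\{x^*\ge c\}$ one has $\delta_A=(c-h)^+$. So the functions

$$\frac{\big((c-h)^+\big)^q-c^q}{q\,c^{q-1}},\qquad c>0,$$

are convex on $T$. They tend pointwise to $-h$ as $c\to+\infty$, including where $h=+\infty$. Hence the set $\{(x,t)\in X\times T:\langle x^*,x\rangle\le h(t)\}$ is convex. Intersecting over all $x^*$ gives (a).

Define the open set

$$W:=\{x\in X: d_\tau(x)>\bar d_\tau(x)\text{ for some }\tau\in T\},$$

so that (b) holds. Let $s<t$ and $x\in W\setminus S_t$, and pick $\tau$ with $d_\tau(x)>\bar d_\tau(x)$. As $d_s(x)\ge d_t(x)>0$, Lemma 2.6 shows that $d_s-d_\tau$ and $d_t-d_\tau$ are constant near $x$. This proves the first part of (c). The second part is Lemma 2.1 for $A=\{x\}$.

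*iii) $\Rightarrow$ ii).* By (a), the function $(x,t)\mapsto\bar d_t(x)$ is convex on $X\times T$. With (b) and (c), it follows that $t\mapsto d_t(x)^q$ is convex for every $x\in X$.

Let $A$ be a segment. The function $\delta_A$ is continuous, and it majorizes the non-negative convex function $\bar\delta(t):=\min_A\bar d_t$. We show that $\delta_A^q$ is locally supported at each $t\in T$. This is clear if $\delta_A(t)=\bar\delta(t)$.

Otherwise, pick $a^*\in A$ with $\bar d_t(a^*)<\delta_A(t)$. For all $\tau$ in an open interval $J\ni t$,

$$\bar d_\tau(a^*)<\delta_A(\tau).\tag{6}$$

In particular $a^*\in W$, and $A$ misses $S_\tau$. Let $K$ be the component of $A\cap W$ which contains $a^*$. By (c) and continuity, $d_\tau-d_t$ is constant on $\overline K$ for each $\tau\in J$.

If $b\in A\setminus K$, the segment $[a^*,b]$ contains a point $a\in\overline K\setminus W$. By (b) and (6), $\bar d_\tau(a)=d_\tau(a)>\bar d_\tau(a^*)$. The convexity of $\bar d_\tau$ then gives

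$$d_\tau(b)\ge\bar d_\tau(b)\ge\bar d_\tau(a)=d_\tau(a).$$

So the minimum of $d_\tau$ over $A$ is attained on $\overline K$. If $a_0$ minimizes $d_t$ on $\overline K$, we conclude that $\delta_A(\tau)=d_\tau(a_0)$ for all $\tau\in J$. Thus $\delta_A^q$ is convex on $J$, and locally supported at $t$. Lemma 2.1 completes the proof. $\square$

**Remark 2.7.** The two mechanisms can coexist. In the Euclidean plane, let $W:=\{|x_1|<1\}$, $Z:=\{(\pm1,0)\}$, and

$$\psi(x):=\sqrt{4\big((|x_1|-1)^+\big)^2+x_2^2},\qquad \phi(x):=\begin{cases}d(x,Z)&x\in W\\ \psi(x)&x\notin W.\end{cases}$$

The function $\psi$ is convex and $\overline{\operatorname{co}}\,S_t=\{\psi\le t\}$. The projection onto this set of a point outside $W$ lies outside $W$, hence in $S_t$. On $W$ one has $d_t=(d(\cdot,Z)-t)^+$. So $\phi$ is gap-free on all convex sets.

However, $\phi$ is not convex, and its sublevel sets are not parallel. Indeed, for $s<t$, the difference $d_s-d_t$ equals $t-s$ on $W\setminus S_t$, and $(t-s)/2$ far out on the first axis.

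We now let $A$ be arbitrary. In this case the linear structure is not needed.

**Theorem 2.8.** *Let $X$ be a length space, $q\ge1$, and $\phi$ a proper lower semi-continuous function. The following statements are equivalent:*

- *i) $\phi$ is gap-free on every nonempty set;*
- *ii) $\phi$ is gap-free on every set with one or two points;*
- *iii) $d_s-d_t$ is constant on $X\setminus S_t$ for all $s<t$ in $T$, and $t\mapsto d_t(x)^q$ is convex on $T$ for every $x\in X$.*

**Proof of Theorem 2.8.** Lemma 2.1 gives ii) $\Rightarrow$ i), and shows that i) implies the second part of iii). For $a,b\in X$, write $\alpha(\tau):=d_\tau(a)$ and $\beta(\tau):=d_\tau(b)$.

*i) $\Rightarrow$ iii).* Let $a,b\notin S_t$. Then $\alpha$ and $\beta$ are positive and Lipschitz on $[s,t]$. Let both be differentiable at $\tau\in\,]s,t[$, and suppose for instance that $c:=\alpha(\tau)-\beta(\tau)\ge0$. For $A:=B(a,c)\cup\{b\}$, relation (1) gives

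$$\delta_A=\min\big((\alpha-c)^+,\beta\big).$$

The two terms have the same positive value at $\tau$. If their derivatives differed, the convex function $\delta_A^q$ would have a concave corner. Hence $\alpha'=\beta'$ almost everywhere on $[s,t]$, and $\alpha(s)-\alpha(t)=\beta(s)-\beta(t)$.

*iii) $\Rightarrow$ ii).* The functions $\alpha$ and $\beta$ are continuous and non-increasing, and their difference is constant as long as both are positive. So one of them is below the other on all of $T$. It equals $\delta_{\{a,b\}}$, and its $q$-th power is convex. $\square$

**Corollary 2.9.** *Let $X$ be a length space and $q=1$. Then $\phi$ is gap-free on every nonempty set if and only if, for each $s\in T$,*

$$\max(\phi,s)=\theta\circ d(\cdot,S_s)$$

*for some convex, non-decreasing, lower semi-continuous function $\theta:[0,+\infty[\,\to\mathbb R\cup\{+\infty\}$.*

**Proof of Corollary 2.9.** Assume statement iii) of Theorem 2.8, and put $\rho_x(t):=d_s(x)-d_t(x)$ for $t\ge s$. This function is continuous, concave and non-decreasing. It equals $d_s(x)$ exactly when $t\ge\phi(x)$.

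If $\phi(x)\le\phi(y)$, then $\rho_x=\rho_y$ on $[s,\phi(x)[$, and therefore $\rho_x=\min(\rho_y,d_s(x))$. So the functions $\rho_x$ form a chain. Their supremum $\rho$ is concave and non-decreasing, and $\rho_x=\min(\rho,d_s(x))$ for every $x$. Near $s$, the function $\rho$ agrees with one of the $\rho_x$, so it is finite and continuous. We obtain

$$S_t=\{d_s\le\rho(t)\}\qquad\forall t\ge s,\tag{7}$$

and we take for $\theta$ the function whose epigraph is $\{(v,t):t\ge s,\ 0\le v\le\rho(t)\}$.

Conversely, the stated representation gives (7) with the concave function $\rho(t):=\sup\{v:\theta(v)\le t\}$. By (1), $\delta_A=(\delta_A(s)-\rho)^+$ on $[s,+\infty[$, which is convex. Since $s\in T$ is arbitrary, Lemma 2.1 applies. $\square$

## 3. An application of Theorem 2.3 to regular objectives.

The function of Remark 2.7 has a ridge along the line $x_1=0$. Whether non-convex gap-free objectives must have such singular points, or else critical points, depends only on the dual norm.

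**Theorem 3.1.** *Let $X$ be a Banach space and $q\ge1$. The following statements are equivalent:*

- *i) the dual norm of $X^*$ is strictly convex;*
- *ii) a lower semi-continuous function $\phi:X\to\mathbb R$ is convex whenever it is gap-free on every segment and has a non-zero Fréchet subgradient at every point which is not a global minimizer;*
- *iii) a Lipschitz $C^\infty$ function on $X$ without critical points is convex whenever it is gap-free on every nonempty set.*

We use the following theorem of Vlasov [9] (see also [1]), whose proof we recall.

**Lemma 3.2.** *Let $X$ be a Banach space with a strictly convex dual. A nonempty closed set $S\subset X$ is convex provided that*

$$\limsup_{h\to0}\frac{d(x+h,S)-d(x,S)}{\|h\|}=1\qquad\forall x\notin S.\tag{8}$$

**Proof of Lemma 3.2.** If $S$ is not convex, we may assume that $\pm z\in S$ and $x_0:=0\notin S$. Let $\eta:=\min(1,d(0,S)/2)$ and $\theta_n:=1-2^{-n-1}\eta$. Given $x_n\notin S$, Ekeland's principle [3] provides $x_{n+1}\in B(x_n,1)$ such that

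$$d(x_{n+1},S)\ge d(x_n,S)+\theta_n\|x_{n+1}-x_n\|$$

and

$$d(y,S)\le d(x_{n+1},S)+\theta_n\|y-x_{n+1}\|\qquad\forall y\in B(x_n,1).$$

By (8), the point $x_{n+1}$ is not interior to $B(x_n,1)$. Hence $\|x_{n+1}-x_n\|=1$ and $d(x_n,S)\ge n+\eta$ for all $n$.

The open balls with centers $x_n$ and radii $n+\eta$ increase, so their union is an open convex set which misses $S$. Separating it from $z$ and from $-z$, we find functionals $x^*_\pm$ of norm one with

$$\langle x^*_\pm,\pm z\rangle\ge\langle x^*_\pm,x_n\rangle+n+\eta\qquad\forall n\geq 0 .$$

The case $n=0$ shows that $x^*_+\ne x^*_-$. Since $\|x_n\|\le n$, dividing by $n$ and letting $n\to+\infty$ gives $\|x_+^*+x_-^*\|=2$, a contradiction. $\square$

**Proof of Theorem 3.1.** *i) $\Rightarrow$ ii).* Let $W$ be given by Theorem 2.3, and fix $s\in T$. We verify (8) for $S=S_s$ at a point $x\notin S_s$. As $d_s$ is $1$-Lipschitz, only the lower bound needs proof.

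*Case 1: $x\notin W$.* Then $d_s(x)=\bar d_s(x)>0$. By separation, there is $x^*$ of norm one with $\langle x^*,x-z\rangle\ge d_s(x)$ for all $z\in S_s$. Hence $d_s(x+h)\ge d_s(x)+\langle x^*,h\rangle$ for all $h$, and (8) follows.

*Case 2: $x\in W$.* Let $t:=\phi(x)>s$, and let $x^*\neq0$ be a Fréchet subgradient at $x$. Given $\theta\in\,]0,1[$, choose a unit vector $h$ with $\langle x^*,h\rangle>\theta\|x^*\|$. For $\lambda>0$, every $y\in B(x+\lambda h,\theta\lambda)$ satisfies

$$\|y-x\|\le2\lambda,\qquad\langle x^*,y-x\rangle\ge\lambda\big(\langle x^*,h\rangle-\theta\|x^*\|\big).$$

So, for all small $\lambda$, one has $\phi>t$ on this ball. In particular $d_t(x+\lambda h)\ge\theta\lambda$.

For small $\lambda$, the segment $[x,x+\lambda h]$ thus lies in $W\setminus S_\tau$ for every $\tau\in\,]s,t[$. Condition (c) gives

$$d_s(x+\lambda h)-d_s(x)=d_\tau(x+\lambda h)-d_\tau(x)\ge\theta\lambda-d_\tau(x).$$

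As $\tau$ increases to $t$, $d_\tau(x)$ tends to $d_t(x)=0$. The left-hand side is therefore at least $\theta\lambda$, and (8) follows.

By Lemma 3.2, all the sets $S_s$ with $s\in T$ are convex. Condition (a) now says that $\{(x,t)\in X\times T:\phi(x)\le t\}$ is convex. Hence $\phi$ is convex.

*ii) $\Rightarrow$ iii).* This is immediate.

*iii) $\Rightarrow$ i).* If the dual norm is not strictly convex, its unit sphere contains a segment $[x^*-y^*,x^*+y^*]$ with $y^*\ne0$. The function

$$\phi(x):=\langle x^*,x\rangle+\sin\langle y^*,x\rangle$$

is of class $C^\infty$ and is not convex. Its derivatives lie in this segment, so it is $1$-Lipschitz and has no critical point.

Choose unit vectors $w_n$ with $\langle x^*,w_n\rangle\to1$. Since $\|x^*\pm y^*\|=1$, we have $\langle y^*,w_n\rangle\to0$. So $\phi(x-rw_n)\to\phi(x)-r$ for every $x$ and every $r\geq0$. It follows that $d_t=(\phi-t)^+$, and $\delta_A(t)=(\inf_A\phi-t)^+$ for every $A$. By Lemma 2.1, $\phi$ is gap-free on every nonempty set, and iii) fails. $\square$

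For the penalty considered in [4], the subgradient need not be assumed non-zero.

**Corollary 3.3.** *Let $q=1$ and let $X$ be a Banach space with a strictly convex dual. Let $\phi:X\to\mathbb R$ have a Fréchet subgradient at every point; for instance, let it be the sum of a continuous convex function and a Fréchet differentiable one. Then $\phi$ is gap-free on every segment if and only if it is convex.*

**Proof of Corollary 3.3.** Convex functions are gap-free on segments by Proposition 1.3. Conversely, let $\phi$ be gap-free on segments, and let $\inf\phi<s<t=\phi(x)$. The convex function $\tau\mapsto d_\tau(x)$ vanishes at $t$. So there is $C>0$ such that $d_\tau(x)<C(t-\tau)$ for $s\le\tau<t$.

Hence there are points $y\neq x$, arbitrarily near $x$, with $\phi(y)\le\phi(x)-\|y-x\|/C$. This shows that $0$ is not a Fréchet subgradient at $x$, and Theorem 3.1 applies. $\square$

**Remark 3.4.** Segments cannot be replaced by points in Corollary 3.3. In the Euclidean plane, let $v(x):=x_2-x_1^2$ and $\phi:=e^{2v}$, a non-convex analytic function. Fix a point $a$, and put $\gamma(r):=\min_{B(a,r)}v$. This minimum is attained at a point $a+h$ with $\|h\|=r$, and on that circle

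$$v(a+h)+r^2=v(a)+h_2+h_2^2-2a_1h_1 .$$

The right-hand side is affine in $h_1$, so it has the same minimum on the circle and on the disc. It is also convex in $h$, so $\gamma(r)+r^2$ is convex. (This is the usual convexification of the trust-region problem, see [10].)

Thus $\gamma''\ge-2$ in the sense of distributions. Moreover $\gamma'\le-1$ almost everywhere, because $\partial_2v=1$. Therefore

$$(e^{2\gamma})''=\big(2\gamma''+4(\gamma')^2\big)e^{2\gamma}\ge0 .$$

By Lemma 2.1, $\phi$ is gap-free on $\{a\}$ for every $a$.

**Remark 3.5.** For $q=2$, the word "non-zero" cannot be removed from statement ii) of Theorem 3.1. Indeed, $\phi=-\|\cdot\|^2$ has $d_t(x)=\big(\sqrt{(-t)^+}-\|x\|\big)^+$, so it is gap-free on every set by Theorem 2.8.

On the other hand, a non-convex quadratic polynomial without critical points, such as the function $v$ above, has a gap on some segment. So the S-lemma, in the form of Proposition 1.3 ii), does not extend from points to segments.

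## 4. Conclusions

At tolerance zero, the penalty method closes the duality gap under compactness and growth assumptions alone (Proposition 1.1). Asking for the same at every strictly feasible tolerance is far more restrictive. If the feasible set is arbitrary, the sublevel sets of the objective must be parallel (Theorem 2.8). If it ranges over the convex sets, parallelism and convexity may be combined, and Theorem 2.3 describes exactly how. For $q=1$, the differentiable objectives with this property are all convex precisely in the Banach spaces with a strictly convex dual.

The objectives which are gap-free only on single points form a strictly larger class (Remark 3.4), for which we have no comparable description.
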